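# FEDREPLAY: THE BROADCAST COST OF STABLE AND ACCELERATED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning (FL) uses momentum to save rounds, and it uses stability under the replacement of one client to certify performance on unseen clients. We determine when one method can have both, for smooth convex clients that keep no state between rounds. Consider linear methods whose coefficients do not depend on the number of clients $m$. If the server sends $b$ vectors per round, the best error after $T$ rounds that is compatible with optimal stability is
$$\Theta\Big(\frac{LR^2}{T\min\{b,T\}}\Big).$$
Here $L$ is the smoothness constant and $R$ is the distance to a minimizer. The lower bound allows unlimited local gradient and proximal steps, uploads and server memory. In particular, a method that broadcasts only a model and a momentum, such as FedSAGD, pays a factor $e^{\Omega(k)}$ in stability for a $k$-fold speed-up over gradient descent. The upper bound is attained by FedReplay, in which a sampled client reruns local gradient steps along the recent global models. With $b=T$ it matches the convergence rate of accelerated minibatch SGD under partial participation. Its stability is optimal, holds for every global model, and carries no logarithmic factors.

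## 1 INTRODUCTION

In cross-device FL, communication is expensive, a client rarely participates twice, and most users of the final model never took part in training. An algorithm should therefore need few rounds, store nothing on the clients, and depend little on any single client. The last property is called global-update stability. It bounds the gap between the losses of participating and unseen clients.

The FedSAGD paper (Anonymous) asks for all three properties at once. Its algorithm broadcasts a model and a global momentum, and it adds a proximal term with weight decay to the local steps. For non-convex losses, that paper proves a stability bound of order $1-(1-\Gamma)^T$. This bound does not decrease with $m$, and the accompanying convergence rate is that of unaccelerated methods. Whether stateless FL can be both stable and accelerated is thus left open.

We study this question for smooth convex losses, where both goals have exact benchmarks. Gradient descent has error $O(1/T)$ and stability $O(T/m)$. Nesterov's method has error $O(1/T^2)$, but its stability is $e^{\Theta(T)}/m$ (Attia & Koren, 2021). One might hope to repair this with a better local solver. We show that no local solver suffices. The deciding resource is the number of vectors that a client receives.

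### 1.1 MAIN CONTRIBUTIONS

- **A lower bound for all stateless linear methods (Theorem 3.5).** Error $\epsilon L\|x^*\|^2$ with optimal stability requires $Tb=\Omega(1/\epsilon)$. A stable method must therefore send as many vectors as gradient descent, although it may bundle them into fewer rounds.
- **A matching algorithm (Theorems 4.1 and 4.2).** FedReplay attains this trade-off, up to constants, for every $b$. It uses ordinary local gradient steps and one uploaded vector per client. With weight decay $\mu$, its stability has the time-uniform form $O\big((1-(1-\Gamma)^{\lceil T/b\rceil})/(\mu m)\big)$.
- **Generalization to unseen clients (Corollary 4.4).** Both the excess risk and the participation gap reach $O(m^{-1/2})$ after $O(m^{1/4})$ rounds and $O(m)$ uploads.

## 2 RELATED WORK

**Generalization and stability in centralized learning.** Bousquet & Elisseeff (2002) derived generalization from stability, and Hardt et al. (2016) analyzed gradient methods in this way. Chen et al. (2018) identified a trade-off between stability and optimization error. Attia & Koren (2021) proved that Nesterov's method is exponentially unstable and asked for an accelerated method with polynomial stability. Attia & Koren (2022) gave one, up to logarithmic factors, by solving regularized full-batch problems to an accuracy that depends on the sample size. Their guarantee covers the solutions of these subproblems rather than the intermediate iterates. Lei et al. (2026) bound the weaker on-average stability of single-sample SGD with momentum.

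**Generalization and stability in federated learning.** Yuan et al. (2021) introduced the participation gap. Sun et al. (2024), Zeng et al. (2024) and the FedSAGD paper give stability upper bounds for particular algorithms. Our lower bound concerns a whole class. It takes the idea of switching curvature between queries from Attia & Koren (2021). The use of convex interpolation to realize such switching follows Sanz-Serna & Zygalakis (2020). Our main difficulty is that a client can repeat earlier queries, which ties together the curvatures seen in different rounds.

**Federated optimization.** Our local step uses a control variate, as in SCAFFOLD (Karimireddy et al., 2020). Its geometric weights are a deterministic version of the random round lengths of ProxSkip (Mishchenko et al., 2022). Those methods store state on the clients. With cohorts of size $s$, the accelerated bound of Grudzień et al. (2023) carries a factor $\sqrt{m/s}$. Our growing steps follow Chambolle & Pock (2011). Our convergence proof uses the primal–dual view of acceleration of Lan & Zhou (2018) and Wang & Abernethy (2018). The resulting rate is the one Woodworth & Srebro (2021) obtained for accelerated minibatch SGD, now with a stability guarantee.

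## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES

We minimize $f=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, starting from the origin. In round $t$, the cohort $\mathcal S_t$ is a uniformly random set of $s$ clients, drawn independently of earlier rounds, with $2\le s\le m$. Put $\rho=1/s$ if $s<m$, and $\rho=0$ if $s=m$. Clients evaluate their own gradients exactly.

**Assumption 3.1.** *Every client loss is convex, $L$-smooth and $Z$-Lipschitz. We call such functions admissible.*

**Definition 3.2.** *(Global-update stability). Run an algorithm, with the same cohorts, on two lists of admissible losses that differ in one client. Let $\hat x,\hat x'$ be the outputs. The algorithm is $\gamma$-stable if $\mathbb E|F(\hat x)-F(\hat x')|\le\gamma$ for all such lists and every admissible $F$.*

This is the uniform version of the definition in the FedSAGD paper. Suppose that the clients are i.i.d. with mean loss $R_u$. The usual exchange argument (Hardt et al., 2016) then bounds the participation gap:
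$$|\mathbb E[R_u(\hat x)-f(\hat x)]|\le\gamma. \tag{1}$$
The following variant of the trade-off of Chen et al. (2018) fixes the meaning of optimal stability. It is proved in Appendix A.

**Proposition 3.3.** *Let $Z\le LR$ and $ZR/(4m)\le\delta\le ZR/4$. Suppose that an algorithm has expected error at most $\delta$ whenever the clients share a minimizer of norm at most $R$. If it is $\gamma$-stable, then $\gamma\ge Z^2R^2/(16m\delta)$.*

### 3.2 STABILITY BOUNDS ANALYSIS

A *call* to $F_i$ with center $v$ and parameter $\ell\ge0$ returns the unique pair $(u,\nabla F_i(u))$ such that $u+\ell\nabla F_i(u)=v$. It is a gradient evaluation if $\ell=0$ and an exact proximal step otherwise.

**Definition 3.4.** *A stateless linear method with broadcast size $b$ does the following in each round.*

1. *The server sends at most $b$ vectors, each a linear combination of the averages it has received so far.*
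2. *Every sampled client makes the same finite sequence of calls. Each center is a linear combination of the vectors just received and the client's earlier gradients from this round.*
3. *For each call, the server receives the cohort average of the returned gradient.*

*The output is a linear combination of all received averages. The coefficients, parameters and numbers of calls may vary by round and depend on $T$, $L$ and $Z$, but not on the losses or on $m$.*

FedAvg, FedProx, FedAvgM and FedACG have $b=1$. FedSAGD, FedCM, FedANAG and MimeLite with momentum have $b=2$. This holds for any preset schedule of learning rates, momentum and weight decay.

**Theorem 3.5.** *Fix a $T$-round stateless linear method with broadcast size $b$, and cohort sizes $s=s(m)\to\infty$. Suppose that in every dimension and for all large $m$:*

1. *$\mathbb Ef(\hat x)-f(x^*)\le\epsilon L\|x^*\|^2+r_m$ whenever $x^*$ minimizes $f$, where $\epsilon>0$ and $r_m\to0$;*
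2. *the method is $\frac{\Lambda Z^2}{Lm}$-stable.*

*Then, for a universal constant $c>0$,*
$$\epsilon\ge\frac1{64T^2}\qquad\text{and}\qquad \epsilon\ge\frac{c}{T\,b\,\log(2+\Lambda\epsilon)}.$$

The term $r_m$ leaves room for sampling noise. Full participation and every fixed participation rate are covered. By Proposition 3.3, optimal stability corresponds to $\Lambda\epsilon=O(1)$. The proof is in Appendix C.

Table 1: Error in units of $L\|x^*\|^2$ and stability in units of $Z^2/(Lm)$, under full participation and up to constants.

| Method | Broadcast size | Error $\epsilon$ | Stability $\Lambda$ |
|---|---|---|---|
| Gradient descent | 1 | $1/T$ | $T$ |
| Nesterov's method | 1 | $1/T^2$ | $e^{\Theta(T)}$ |
| Attia & Koren (2022), tuned to $m$ | 1 | $\tilde O(1/T^2)$ | $T^2$ |
| Any stateless linear method, including FedSAGD | $O(1)$ | $1/(kT)$, $k$ large | at least $e^{\Omega(k)}$ |
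| FedReplay | $b\le T$ | $1/(Tb)$ | $Tb$ |

## 4 METHODOLOGY

### 4.1 FEDREPLAY ALGORITHM

Rounds are grouped into epochs of length $b$. Let $n(t)=1+((t-1)\bmod b)$ be the position of round $t$ in its epoch. Define
$$\eta_l=\frac1{80L},\qquad \alpha_t=\eta\,\eta_l\,n(t),\qquad A_t=\sum_{r\le t}\alpha_r,\qquad \Gamma=\mu A_b .$$
Throughout, the global learning rate $\eta>0$ and the weight decay $\mu\ge0$ satisfy
$$\eta\le\tfrac12,\qquad 9\rho\eta b\le1,\qquad \Gamma\le1. \tag{2}$$
Let $K_1=1$, and let $K_n=1+\lceil2(n+1)\ln(n+1)\rceil$ for $n\ge2$. The weights $\lambda_{n,k}$, for $0\le k<K_n$, sum to one and are proportional to $(\frac n{n+1})^k$. The control variate starts at $c_1=0$ and follows
$$c_{t+1}=\begin{cases}0,&n(t)=b,\\ g_t,&n(t)=1<b,\\ (c_t+g_t)/2,&\text{otherwise.}\end{cases} \tag{3}$$

**Algorithm 1** FedReplay

1. Set $x_1=0$.
2. For $t=1,\dots,T$:
   - The server sends $x_{t-n(t)+1},\dots,x_t$ to $\mathcal S_t$.
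   - Each sampled client $i$ starts from the control variate $0$. For $r=t-n(t)+1,\dots,t$, it computes
$$u_0=x_r,\qquad u_{k+1}=u_k-\eta_l(\nabla F_i(u_k)-c^i_r),\qquad g^i_r=\sum_{k<K_{n(r)}}\lambda_{n(r),k}\nabla F_i(u_k),$$
     and then $c_{r+1}^i$ by (3).
   - The client uploads $\Delta_t^i=\alpha_t(g_t^i-c_t^i)+\alpha_{t+1}c_{t+1}^i$.
   - The server sets $x_{t+1}=x_t-\frac1s\sum_{i\in\mathcal S_t}\Delta_t^i$. If $n(t)=b$, it multiplies $x_{t+1}$ by $1-\Gamma$.
3. Output $\hat x_T=A_T^{-1}\sum_{t\le T}\alpha_tx_t$.

**Replay.** A client reconstructs the control variate it would hold if it had taken part in every round of the epoch. This costs $O(b^2\log(2b))$ gradient evaluations. The reconstruction visits exactly the same points whenever it is performed, and this is what makes steps as large as $b/L$ stable.

**Theorem 4.1.** *Suppose Assumption 3.1 and (2) hold. For two client lists that differ in one client, and for every $t$,*
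$$\mathbb E\|x_t-x_t'\|\le\frac{14ZA_t}{m}.$$
*If $\mu>0$, then also*
$$\mathbb E\|x_t-x_t'\|\le\frac{14Z}{\mu m}\Big(1-(1-\Gamma)^{\lceil t/b\rceil}\Big).$$
*Both bounds hold for $\hat x_t$ as well. Multiplying them by $Z$ gives global-update stability.*

### 4.2 CONVERGENCE ANALYSIS

**Proof sketch.** Write a bar for the average over clients. The auxiliary sequence $z_t=x_t+\alpha_t\bar c_t$ moves by $-\alpha_t\bar g_t$, plus sampling noise. This large step creates an error $\alpha_t^2\|\bar g_t-\bar c_t\|^2$. An algebraic inequality for the local steps absorbs that error. Applied to gradients, the inequality gives convergence. Applied to differences between two runs, it gives stability. Appendix B contains the full proofs.

**Theorem 4.2.** *Suppose Assumption 3.1 and (2) hold. Let $\bar\alpha=\max_{t\le T}\alpha_t$ and $\sigma^2(x)=\frac1m\sum_i\|\nabla F_i(x)\|^2$. For every fixed $x$,*
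$$\mathbb Ef(\hat x_T)-f(x)\le\frac{\|x\|^2}{2A_T}+\frac\mu2\|x\|^2+9\rho\bar\alpha\,\sigma^2(x)+\alpha_1\|\nabla f(x)\|^2 .$$

For example, let $b\le T$, $\mu=0$, $\|x^*\|\le R$ and $\sigma=\sigma(x^*)$. The choice $\eta=\min\{\frac12,\frac s{9b},\frac{LR\sqrt s}{\sigma b\sqrt T}\}$ gives error
$$O\Big(\frac{LR^2}{Tb}+\frac{LR^2}{sT}+\frac{\sigma R}{\sqrt{sT}}\Big).$$

**Corollary 4.3.** *Fix a constant $C\ge7$. Among the methods of Theorem 3.5 with $\Lambda\epsilon\le C$, the best achievable $\epsilon$ is $\Theta\big(1/(T\min\{b,T\})\big)$.*

**Corollary 4.4.** *Let the clients be i.i.d., and let $R_u$ have a minimizer of norm at most $R$. For large $m$, FedReplay can be run with $T=O(\sqrt{LR/Z}\,m^{1/4})$ rounds and at most $m+T$ uploads so that*
$$\mathbb ER_u(\hat x_T)-\min R_u\le\frac{34ZR}{\sqrt m},\qquad |\mathbb E[R_u(\hat x_T)-f(\hat x_T)]|\le\frac{14ZR}{\sqrt m}.$$

**Remark 4.5.** Under full participation, take $\eta=\frac12$ and $\mu=0$, and never end the epoch. At every $T$, the error is then at most $160L\|x^*\|^2/T^2$ and the stability is at most $Z^2T^2/(10Lm)$. This is the pair of rates sought by Chen et al. (2018) and Attia & Koren (2021), with $T$ counting communication rounds rather than gradient evaluations.

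**Remark 4.6.** A client that follows every round and stores $c_t^i$ computes the same uploads from one broadcast vector per round. For stable acceleration, one vector of private memory can therefore replace a broadcast of $\Omega(T)$ vectors.

## 5 CONCLUSION

For stateless linear methods with optimal stability, the speed-up over gradient descent is $\min\{b,T\}$, up to constants. Adding a momentum vector to the broadcast gains only a constant factor, whereas replaying the global models gives full acceleration.

The results have three limits. They concern convex losses with exact local gradients. The lower bound excludes data-dependent coefficients, such as those of FedAdam. It also fixes the method before letting $m$ grow, so it does not exclude methods tuned to $m$, such as that of Attia & Koren (2022).

## A PROOF OF PROPOSITION 3.3

On $\mathbb R$, let $\phi(x)=\max_{0\le g\le Z}\{g(R-x)-g^2/(2L)\}$. This function is admissible and nonnegative, and $\phi(R)=0$. Since $Z\le LR$, it satisfies $\phi(x)\ge Z(R/2-x)$.

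Give $k=\lceil4m\delta/(ZR)\rceil\le m$ clients the loss $\phi$, and give the others the loss $0$. The accuracy assumption forces $\mathbb E\hat x\ge R/4$. After replacing these $k$ losses by $\phi(-x)$, it forces $\mathbb E\hat x\le-R/4$. Making the replacements one at a time, with test loss $Zx$, gives $k\gamma\ge ZR/2$. Finally, $k\le8m\delta/(ZR)$. ∎

## B STABILITY AND CONVERGENCE OF FEDREPLAY

We define $g_t^i$, $c_t^i$ and $\Delta_t^i$ for every client, sampled or not. They are determined by $x_1,\dots,x_t$, and so is $c_{t+1}^i$.

### B.1 PRELIMINARY LEMMA

**Lemma B.1.** *Let $h_{t,k}$ be arbitrary vectors, and write $\lambda_k=\lambda_{n(t),k}$. Put $g_t=\sum_k\lambda_kh_{t,k}$, and form $c_t$ and $\Delta_t$ as in Algorithm 1. With $\omega_n=n^2+10n+13$, define*
$$H_t=\sum_k\lambda_k\|h_{t,k}\|^2,\qquad B_t=\eta_l\sum_k\lambda_k\Big\langle h_{t,k},\sum_{j<k}(h_{t,j}-c_t)\Big\rangle,\qquad \Omega_t=2\eta\eta_l^2\omega_{n(t)}\|c_t\|^2 .$$
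*Then $\|\Delta_t\|\le3\alpha_t\max\{\|g_t\|,\|c_t\|\}$, and*
$$2\alpha_t\Big(B_t+\frac{H_t}{2L}\Big)\ge\Omega_{t+1}-\Omega_t+\alpha_t^2\|g_t-c_t\|^2+2\eta_l\alpha_t(H_t+\|c_t\|^2). \tag{4}$$

*Proof.* We drop the index $t$.

Suppose first that $n=1$. Then $c=0$, $B=0$ and $H=\|g\|^2$, and $\Delta$ equals $3\alpha g$ or $\alpha g$. Inequality (4) follows from $80\ge74+\eta+2$.

Now let $n\ge2$. Then $\Delta=(\alpha+a)g-(\alpha-a)c$ for some $0\le a\le\alpha$, which proves the first claim.

Put $K=K_n$ and $q=n/(n+1)$, so that $q^{K-1}\le(n+1)^{-2}$. Define
$$e_k=h_k-c,\qquad S_k=\sum_{j<k}e_j,\qquad E^2=\sum_k\lambda_k\|e_k\|^2 .$$
Set $\lambda_K=0$ and $\pi_k=\lambda_{k-1}-\lambda_k\ge0$ for $1\le k\le K$. Then $\lambda_k=n\pi_k$ for $1\le k<K$, and
$$\sum_k\pi_kS_k=g-c,\qquad \sum_k\pi_k=\lambda_0=\frac{1-q}{1-q^K}\le\frac1n .$$
Use $2\langle e_k,S_k\rangle=\|S_{k+1}\|^2-\|S_k\|^2-\|e_k\|^2$, sum by parts, and apply Jensen's inequality:
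$$\sum_k\lambda_k\langle e_k,S_k\rangle=\tfrac12\sum_k\pi_k\|S_k\|^2-\tfrac12E^2\ge\tfrac n2\|g-c\|^2-\tfrac12E^2 .$$
We also have
$$\sum_k\lambda_k\langle c,S_k\rangle=n\langle c,g-c\rangle-n\lambda_{K-1}\langle c,S_K\rangle .$$
Since $\sum_{k<K}\lambda_k^{-1}\le(n+1)/\lambda_{K-1}$, Cauchy–Schwarz gives
$$n\lambda_{K-1}\|S_K\|\le nE\sqrt{q^{K-1}/(1-q^K)}\le E .$$
Add the two sums and use $E\le\sqrt H+\|c\|$ to obtain
$$B/\eta_l\ge\tfrac n2(\|g\|^2-\|c\|^2)-\tfrac32H-\tfrac52\|c\|^2 .$$

For $c^+=(c+g)/2$, we have
$$\tfrac12(\|g\|^2-\|c\|^2)=\|c^+\|^2-\|c\|^2+\tfrac14\|g-c\|^2,\qquad H\ge2\|c^+\|^2-\|c\|^2 .$$
Because $40n\ge\frac52n+6(n+2)$, it follows that
$$n(B/\eta_l+40H)\ge\omega_{n+1}\|c^+\|^2-(n^2+8.5n+12)\|c\|^2+\tfrac{n^2}4\|g-c\|^2+nH .$$
Now use $n^2+8.5n+12\le\omega_n-n$, multiply by $2\eta\eta_l^2$, and recall that $\eta\le\frac12$. This gives (4). If $n=b$, then $\Omega_{t+1}=0$, which only decreases the right side of (4). ∎

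We also use the following inequality, which holds for any vectors and follows by expansion:
$$\|x+\alpha c-\alpha g\|^2\le\|x+\alpha c\|^2-2\alpha\langle g,x\rangle+\alpha^2\|g-c\|^2. \tag{5}$$

### B.2 PROOF OF THEOREM 4.1

Let $j$ be the replaced client. In this proof, $x_t,g_t^i,c_t^i,\Delta_t^i$ denote *differences* between the two runs, and a bar averages over $i\ne j$.

For $i\ne j$, apply Lemma B.1 to the differences $h_{t,k}$ of the local gradients. The difference of the $k$-th local points is $x_t-\eta_l\sum_{r<k}(h_{t,r}-c_t^i)$. Co-coercivity of $\nabla F_i$ therefore gives
$$\langle g_t^i,x_t\rangle\ge B_t^i+H_t^i/L. \tag{6}$$

Condition on all the indicators $I_t=\mathbf 1[j\in\mathcal S_t]$. The sets $\mathcal S_t\setminus\{j\}$ remain independent and uniform, and they have size at least $s-1$. Write the mean of $\Delta_t^i$ over such a set as $\bar\Delta_t+\xi_t$. Given the past, $\xi_t$ is centered. By Lemma B.1 and (2),
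$$\mathbb E_t\|\xi_t\|^2\le18\rho\alpha_t^2\,\overline{H_t+\|c_t\|^2}\le2\eta_l\alpha_t\,\overline{H_t+\|c_t\|^2}.$$
In each run, every upload has norm at most $3\alpha_tZ$. Hence the mean over the whole cohort is $\bar\Delta_t+\xi_t+e_t$, where $\|e_t\|\le12Z\alpha_tI_t/s$.

Put $z_t=x_t+\alpha_t\bar c_t$ and $\Phi_t=\|z_t\|^2+\bar\Omega_t$. Before any weight decay,
$$z_{t+1}=z_t-\alpha_t\bar g_t-\xi_t-e_t .$$
Combining (4), (5), (6) and Jensen's inequality gives
$$\mathbb E_t\big[\|z_t-\alpha_t\bar g_t-\xi_t\|^2+\bar\Omega_{t+1}\big]\le\Phi_t .$$
By Minkowski's inequality,
$$(\mathbb E\Phi_{t+1})^{1/2}\le(\mathbb E\Phi_t)^{1/2}+12Z\alpha_tI_t/s .$$
At the end of an epoch, $\Phi_{t+1}=\|x_{t+1}\|^2$. Weight decay then multiplies this bound by $1-\Gamma$.

Finally, $\alpha_t^2\|\bar c_t\|^2\le\bar\Omega_t/4$, so $\|x_t\|\le\sqrt{5\Phi_t/4}$. Unroll the recursion from $\Phi_1=0$, and remove the conditioning using $\mathbb EI_t=s/m$. Since $12\sqrt{5/4}<14$, this gives the first bound. Summing by epochs instead gives
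$$\frac{14ZA_b}m\sum_{0\le r<\lceil t/b\rceil}(1-\Gamma)^r ,$$
which is the second bound. Both bounds are nondecreasing in $t$, so they pass to weighted averages. ∎

### B.3 PROOF OF THEOREM 4.2

Bars now average over all clients. Put $v_i=\nabla F_i(\hat x_T)$, $v_i^*=\nabla F_i(x)$ and $E_t=\overline{\|g_t-v^*\|^2}$.

Let $u$ be a local point and $G=\nabla F_i(u)$. Add the smooth convexity inequalities for $F_i(\hat x_T)-F_i(u)$ and $F_i(u)-F_i(x)$:
$$F_i(\hat x_T)-F_i(x)\le\langle G,x_t-x\rangle+\langle v_i,\hat x_T-x_t\rangle-\langle G-v_i,x_t-u\rangle-\frac{\|G-v_i\|^2+\|G-v_i^*\|^2}{2L}.$$
Average this over the local points started from $x_t$, with weights $\lambda_{n(t),k}$. Then multiply by $2\alpha_t$ and sum over $t$. The second term sums to zero by the definition of $\hat x_T$.

Apply Lemma B.1 pathwise to $h_{t,k}=\nabla F_i(u_k)-v_i$. For $n(t)\ge2$, this shift changes neither $h_{t,k}-c_t$ nor $g_t-c_t$. For $n(t)=1$, the only local point is $x_t$. The terms $\Omega_t$ telescope, and we obtain
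$$2A_T[f(\hat x_T)-f(x)]\le\sum_t2\alpha_t\langle\bar g_t,x_t-x\rangle-\sum_{n(t)\ge2}\alpha_t^2\|\bar g_t-\bar c_t\|^2-\frac1L\sum_t\alpha_tE_t. \tag{7}$$

Let $z_t=x_t+\alpha_t\bar c_t$. Before weight decay, $z_{t+1}=z_t-\alpha_t\bar g_t-\xi_t$, where $\xi_t$ is the centered sampling error. By convexity, each weight decay increases $\|z-x\|^2$ by at most $\Gamma\|x\|^2$. Thus (5) gives
$$\mathbb E\sum_t2\alpha_t\langle\bar g_t,x_t-x\rangle\le(1+\mu A_T)\|x\|^2+\mathbb E\sum_t\big(\alpha_t^2\|\bar g_t-\bar c_t\|^2+\|\xi_t\|^2\big). \tag{8}$$

Two kinds of terms in (8) are not cancelled by (7). First, when $n(t)=1$, we have $\bar c_t=0$ and $\|\bar g_t\|^2\le2E_t+2\|\nabla f(x)\|^2$. Second, Lemma B.1 bounds the noise:
$$\mathbb E_t\|\xi_t\|^2\le18\rho\alpha_t^2\Big(\sigma^2(x)+E_t+\mathbf 1[n(t)\ge2]\,\overline{\|c_t-v^*\|^2}\Big).$$
The control variate at position $n\ge2$ is a convex combination of the earlier $g$'s of its epoch. Position $j$ has weight at most $2^{j+1-n}$, and $\sum_{n>j}n2^{j+1-n}\le6j$. Hence
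$$\sum_t\mathbb E\|\xi_t\|^2\le18\rho\bar\alpha A_T\sigma^2(x)+126\rho\bar\alpha\sum_t\alpha_t\mathbb EE_t .$$
By (2), $126\rho\bar\alpha+2\alpha_1\le1/L$, so the last term of (7) absorbs all the terms $E_t$. At most $A_T/\alpha_1$ rounds have $n(t)=1$. Dividing by $2A_T$ finishes the proof. ∎

### B.4 PROOFS OF THE COROLLARIES

For Corollary 4.3, take $\eta=\frac12$ and $\mu=0$. Condition (2) holds for large $m$, and $A_T\ge\eta\eta_lT\min\{b,T\}/4$. FedReplay is a stateless linear method with broadcast size $b$. Theorems 4.1 and 4.2 give
$$\epsilon=\frac1{2LA_T}\le\frac{320}{T\min\{b,T\}},\qquad \Lambda=14LA_T,\qquad r_m=9\rho\bar\alpha Z^2 .$$
Thus $\Lambda\epsilon=7$. The matching lower bound is Theorem 3.5.

For Corollary 4.4, set $A=R\sqrt m/Z$ and
$$b=T=\lceil\sqrt{320LA}\rceil,\qquad s=\lceil m/T\rceil,\qquad \eta=\frac{160LA}{T(T+1)},\qquad\mu=0 .$$
Then $A_T=A$ and $\bar\alpha\le2A/T$, and (2) holds for large $m$. The bound on the gap follows from (1) and Theorem 4.1. Next apply Theorem 4.2 at the minimizer $x$ of $R_u$, where $\mathbb E\|\nabla f(x)\|^2\le Z^2/m$. The excess risk is at most $R^2/(2A)+(18+1+14)AZ^2/m\le34ZR/\sqrt m$. ∎

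## C PROOF OF THEOREM 3.5

Replacing every loss $F(x)$ by $LZ^{-2}F(Zx/L)$ lets us assume $L=Z=1$. We show that stability bounds the Taylor coefficients of a polynomial attached to the method, while accuracy forces that polynomial to change quickly near zero.

### C.1 PRELIMINARY FACTS

**(F1) Extension** (Azagra & Mudarra, 2017; for finite sets, Taylor et al., 2017). Suppose that a family of triples $(x_a,f_a,g_a)$ satisfies, for all pairs,
$$f_a\ge f_{a'}+\langle g_{a'},x_a-x_{a'}\rangle+\tfrac12\|g_a-g_{a'}\|^2. \tag{9}$$
Then some convex 1-smooth function has these values and gradients. If every $\|g_a\|\le1$, infimal convolution with $\|\cdot\|$ makes the function admissible and preserves the data.

**(F2) V. Markov's coefficient bound** (see Rivlin, 1990). Suppose that a polynomial of degree at most $D$ is bounded by 1 on $[-1,1]$. Then its $j$-th coefficient is at most $D^j/j!$ in absolute value.

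**(F3) Chebyshev's growth bound** (see Rivlin, 1990). Let $a>0$. No polynomial $r$ of degree at most $D$ has both $r(0)=1$ and $|r|\le\frac34$ on $[a,8D^2a]$. Indeed, extremality of the Chebyshev polynomial gives $|r(0)|\le\frac34\cosh(2/\sqrt7)<1$.

### C.2 REPEATED CALLS AND THE RESPONSE POLYNOMIAL

We execute the method symbolically and build an ordered list $\mathcal Q$ of *queries*. Each query $q$ has a symbol $g_q$ for the client's gradient and a symbol $\bar g_q$ for its average. It also has a position $u_q$, which is a formal linear combination of symbols.

Consider a call with formal center $v$ and parameter $\ell$. If $v=u_q+\ell g_q$ for a listed query $q$, the call *repeats* $q$ and reuses its symbols. Otherwise we append a new query $q$, with $u_q=v-\ell g_q$. This description is exact in any run whose cohorts all have the same composition.

In matrix form,
$$u=-Pg-M\bar g,\qquad \hat x=-o^\top\bar g,$$
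where $P$ is lower triangular with nonnegative diagonal. Let $\mathcal Q_t$ be the set of queries called in round $t$. Let $\operatorname{first}(q)$ be the first round that calls $q$. Definition 3.4 implies three properties.

- **(a)** If $q\in\mathcal Q_t$ and $P_{qq'}\ne0$, then $q'\in\mathcal Q_t$, because clients are stateless.
- **(b)** The rows of $M$ indexed by $\mathcal Q_t$ have rank at most $b$.
- **(c)** If $M_{qq'}\ne0$, then $\operatorname{first}(q')<\operatorname{first}(q)$.

Fix a unit vector $\mathbf e\in\mathbb R^3$. A *pattern* $w$ assigns to each query a vector $w_q\in\mathbb R^3$ of norm 0 or 1. Define
$$E_w=\operatorname{diag}(\langle \mathbf e,w_q\rangle),\qquad (P_w)_{qq'}=P_{qq'}\langle w_q,w_{q'}\rangle,\qquad G_w=E_w(I+P_w)^{-1}E_wM .$$
By (c), the $T$-th power of $G_w$ vanishes. The *response* to $w$ is
$$W(w)=o^\top(I+G_w)^{-1}\mathbf 1=\sum_{k<T}(-1)^ko^\top G_w^k\mathbf 1 .$$
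Suppose that all $w_q$ equal one unit vector whose squared inner product with $\mathbf e$ is $\theta$. The response is then the polynomial
$$p(\theta)=o^\top\big(I+\theta(I+P)^{-1}M\big)^{-1}\mathbf 1=\sum_{k<T}a_k\theta^k .$$

### C.3 STABILITY BOUNDS EVERY RESPONSE

**Lemma C.1.** *There are smooth functions $\phi_+,\phi_-$, with Hessians between $\frac14I$ and $\frac34I$, that have the following property. When every cohort consists of these two losses in equal proportions, the query points $X_q^\pm$ of each type are pairwise distinct. The gradients at these points have norm at most $\frac12$.*

*Proof.* Work in dimension $2|\mathcal Q|$, starting from $\phi_\pm=\|x\|^2/4$. Process the queries in order, for both types. We maintain that the Hessian bounds are strict and that all gradients returned so far are linearly independent. For either type, distinct formal expressions in the earlier symbols then take distinct values.

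Consider a new query of one type, with center $v$ and parameter $\ell$. Let $u$ be the point it returns for the current function $\phi$. If $u$ were an earlier query point of that type, then $v=u_q+\ell g_q$ would hold in value, and hence formally. The call would be a repeat. So $u$ is a new point.

Choose a smooth compactly supported cutoff $\chi$ that equals 1 near $u$ and vanishes near the earlier points. Choose $g'$ close to $\nabla\phi(u)$ and outside the span of all earlier gradients. Put $u'=v-\ell g'$, and add $\chi(x)\langle g'-\nabla\phi(u'),x\rangle$ to $\phi$.

As $g'\to\nabla\phi(u)$, the point $u'$ tends to $u$ and the added term tends to zero in $C^2$. For $g'$ close enough, the Hessian bounds persist, the earlier calls are unchanged, and the new call returns $(u',g')$.

Finally, replacing $\phi_\pm(x)$ by $\kappa^2\phi_\pm(x/\kappa)$ scales all points and gradients by $\kappa$. Take $\kappa$ small. ∎

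**Lemma C.2.** *For every pattern $w$, we have $|W(w)|\le\Lambda$.*

*Proof.* Let $w_q^+=w_q$. Let $w_q^-$ be its image under the map that fixes $\mathbf e$ and negates $\mathbf e^\perp$. Add a variable $y\in\mathbb R^3$, and on a small ball around each $(X_q^\pm,0)$ prescribe
$$F_\pm(x,y)=\phi_\pm(x)+\tfrac12\langle w_q^\pm,y\rangle^2. \tag{10}$$
Within one ball, (9) holds because (10) is convex and 1-smooth. Between distinct centers of the same type, (9) is strict, because $\phi_\pm$ is strongly convex and $\frac34$-smooth. It therefore holds between sufficiently small balls. By (F1), $F_\pm$ extend to admissible losses that do not depend on $m$.

Split $m-1$ clients as evenly as possible between $F_+$ and $F_-$. The remaining client has loss $0$ in the first list and loss $-\langle\mathbf e,y\rangle$ in the second. Let $I_t$ indicate that it is sampled in round $t$, and put $\kappa_t=I_t/s$. Let $\beta=(\beta_t^\pm)_t$ collect the proportions of the two main types in the cohorts.

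Both runs depend continuously on $(\beta,\kappa)$. So there is a fixed bounded neighborhood of $(\frac12\mathbf 1,0)$ on which every call of the main types lands in the ball of its query. Let $\mathcal G$ be the event that $(\beta,\kappa)$ lies in this neighborhood.

On $\mathcal G$, the $y$-coordinates obey linear equations. They vanish in the first run. In the second run, the output satisfies
$$\langle\mathbf e,\hat y\rangle=\sum_t\kappa_t\psi_t(\beta),$$
where the $\psi_t$ are polynomials that do not depend on $m$.

To compute $\sum_t\psi_t(\frac12\mathbf 1)$, solve the same linear equations with equal proportions and all $\kappa_t=1$. Repeated calls then agree. By symmetry, the average $y$-gradient at query $q$ is a multiple $\bar h_q\mathbf e$ of $\mathbf e$. Write the $y$-gradient of type $+$ as $h_qw_q$, with $h_q=\langle w_q,y_q\rangle$. The equations become
$$(I+P_w)h=-E_wM\bar h,\qquad \bar h=E_wh-\mathbf 1 .$$
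Hence the output is $-o^\top\bar h=W(w)$.

Now use the test loss $\langle\mathbf e,y\rangle$. Since $\mathbb P(I_t=1)=s/m$, stability gives
$$\Lambda\ge m\Big|\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t\kappa_t\psi_t(\beta)\Big]\Big|=\Big|\sum_t\mathbb E[\mathbf 1_{\mathcal G}\psi_t(\beta)\mid I_t=1]\Big| .$$
Because $s\to\infty$, the pair $(\beta,\kappa)$ tends to $(\frac12\mathbf 1,0)$ in probability, also conditionally on $I_t=1$. The right side therefore tends to $|W(w)|$. ∎

### C.4 THE BROADCAST SIZE BOUNDS THE COEFFICIENTS

**Lemma C.3.** *Let $\tau=8e^7Tb$. Then $|a_k|\le\Lambda(\tau/k)^k$ for every $k\ge1$.*

*Proof.* By Lemma C.2, $p(\omega^2)$ is bounded by $\Lambda$ on $[-1,1]$. Its degree is at most $2T$, so (F2) gives $|a_k|\le\Lambda(eT/k)^{2k}$. This proves the claim when $k>T/b$. From now on, let $k\le T/b$.

*Step 1: expansion into paths.* A *chain* is a nonempty sequence $q_1<\dots<q_j$ with every $P_{q_{i+1}q_i}\ne0$. A *$k$-path* is a sequence of $k$ chains such that $M_{q'q}\ne0$ whenever $q$ ends one chain and $q'$ begins the next. By (c), the last elements of these chains have distinct values of $\operatorname{first}$.

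Forward substitution in $I+P_w$ gives
$$(-1)^ko^\top G_w^k\mathbf 1=\sum_{k\text{-paths }\pi}\operatorname{wt}(\pi)\prod_{\text{chains of }\pi}\langle\mathbf e,w_{q_1}\rangle\langle w_{q_1},w_{q_2}\rangle\cdots\langle w_{q_j},\mathbf e\rangle. \tag{11}$$
The weights $\operatorname{wt}(\pi)$ do not depend on $w$. Indeed, the diagonal factor at $q$ is $(1+P_{qq})^{-1}$ when $w_q\ne0$, and the whole term vanishes when $w_q=0$. In particular, $a_k$ is the total weight of all $k$-paths.

*Step 2: classification of paths.* For a set of rounds $S=\{t_1>\dots>t_l\}$, put
$$U=\bigcup_a\mathcal Q_{t_a},\qquad N_a=\{q:\operatorname{first}(q)=t_a\}\setminus\bigcup_{a'<a}\mathcal Q_{t_{a'}},\qquad O=U\setminus\bigcup_aN_a .$$
A path has *type $S$* if it lies in $U$ and meets every $N_a$.

Every path has exactly one type. To see this, note that every query in $\mathcal Q_t$ has $\operatorname{first}(q)\le t$. So $t_1$ must be the largest value of $\operatorname{first}$ on the path, $t_2$ must be the largest value outside $\mathcal Q_{t_1}$, and so on until the path is covered. This greedy choice does define a type.

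A chain in $U$ that enters $N_a$ stays in $N_a$. Indeed, let $q\in N_a$ and $q'\in U$ satisfy $P_{q'q}\ne0$. By (a), $q'$ lies in no $\mathcal Q_{t_{a'}}$ with $a'<a$. Thus $\operatorname{first}(q')\le t_a$. Also $\operatorname{first}(q')\ge\operatorname{first}(q)=t_a$, so $q'\in N_a$.

A $k$-path of type $S$ therefore has exactly one chain ending in each $N_a$. In particular $l\le k$. Its other $k-l$ chains lie in $O$. Call a chain *mixed* if it starts in $O$ and ends in some $N_a$.

*Step 3: isolating one type.* Let $|\omega|,|\nu|\le\frac12$. Choose unit vectors $w_O,w_N\in\mathbb R^3$ with
$$\langle\mathbf e,w_O\rangle=\omega,\qquad\langle w_O,w_N\rangle=\nu,\qquad\langle\mathbf e,w_N\rangle=\tfrac12 .$$
They exist because the prescribed Gram matrix is diagonally dominant. For $J\subseteq\{1,\dots,l\}$, let $w^J$ equal $w_O$ on $O$, equal $w_N$ on each $N_a$ with $a\notin J$, and vanish elsewhere. Set
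$$\Psi(\omega,\nu)=\sum_J(-1)^{|J|}W(w^J).$$
Lemma C.2 gives $|\Psi|\le2^l\Lambda$.

By inclusion–exclusion in (11), exactly the paths of type $S$ contribute to $\Psi$. A chain inside $O$ has factor $\omega^2$, a mixed chain has factor $\omega\nu/2$, and a chain inside some $N_a$ has factor $\frac14$. So a $k$-path with $i$ mixed chains contributes
$$\operatorname{wt}(\pi)\,2^{-i}4^{-(l-i)}\,\nu^i\omega^{\,i+2(k-l)} .$$
This monomial determines both $i$ and $k$.

The degree of $\Psi$ in $\nu$ is at most $l$. By (b), each $G_{w^J}$ has rank at most $lb$. It is nilpotent, so its $(lb+1)$-th power vanishes. Hence the degree of $\Psi$ in $\omega$ is at most $2lb$.

Apply (F2) on $[-\frac12,\frac12]$ in each variable, and write $j_i=i+2(k-l)\le2k-l$. The total weight of the $k$-paths of type $S$ has absolute value at most
$$8^l\Lambda\sum_{i=0}^l\frac{(2l)^i}{i!}\,\frac{(4lb)^{j_i}}{j_i!}\le\Lambda(8e^6)^l\,b^{2k-l}.$$

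*Step 4: summation.* There are at most $T^l/l!$ types of size $l$. Since $k\le T/b$,
$$|a_k|\le\Lambda(8e^6b^2)^k\sum_{l\le k}\frac{(T/b)^l}{l!}\le\Lambda(8e^6b^2)^k\Big(\frac{eT}{bk}\Big)^k=\Lambda\Big(\frac\tau k\Big)^k. \qquad∎$$

### C.5 COMPLETION OF THE PROOF

Fix $\theta\in(0,1)$ and work on $\mathbb R$. Give $\lfloor\theta m\rfloor$ clients the Huber loss that equals $y^2/2$ on $[-1,1]$. Give the others the loss $-\kappa y/(1-\theta)$. Choose $\kappa>0$ so small that these losses are admissible and that all calls, the output and the minimizer lie in $[-1,1]$.

As $m\to\infty$, the minimizer tends to $\kappa/\theta$, and the output tends in probability to $\kappa p(\theta)$. Put $r(\theta)=1-\theta p(\theta)$. The accuracy hypothesis and Fatou's lemma give $\theta\,r(\theta)^2\le2\epsilon$. Therefore
$$r(0)=1,\qquad \deg r\le T,\qquad |r(\theta)|\le\tfrac12\quad\text{for }8\epsilon\le\theta\le1 .$$
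By (F3), $64\epsilon T^2>1$. This is the first claim.

For the second claim, choose an integer $D\ge1$ of order $\log(2+\Lambda\epsilon)$ such that $128\Lambda\epsilon D^22^{-D}\le\frac14$. If $D\ge T$, the first claim already gives $\epsilon\ge1/(64TD)$. So let $D<T$, and put $\theta_0=64\epsilon D^2$.

Suppose that $\theta_0\le\min\{1,D/(2\tau)\}$. Consider the truncation $r_D(\theta)=1-\theta\sum_{k<D}a_k\theta^k$. By Lemma C.3, on $[0,\theta_0]$ we have
$$|r-r_D|\le\theta_0\Lambda\sum_{k\ge D}2^{-k}=128\Lambda\epsilon D^22^{-D}\le\tfrac14 .$$
Thus $r_D$ has degree at most $D$, equals 1 at zero, and is bounded by $\frac34$ on $[8\epsilon,64\epsilon D^2]$. This contradicts (F3).

Consequently,
$$\epsilon>\min\Big\{\frac1{64D^2},\frac1{128\tau D}\Big\}\ge\frac{c}{T\,b\,\log(2+\Lambda\epsilon)}. \qquad∎$$
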